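# Can Flow Matching Defuse the Deadly Triad?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow-matching critics are reported to be more stable than monolithic critics in off-policy temporal-difference (TD) learning, but existing explanations do not analyze bootstrapping. We prove that the flow-matching loss can remove the instability of bootstrapping on goal-reaching tasks. The loss sorts the data by target value, so values are settled outward from the goal, as in Dijkstra's algorithm. We study velocity fields with one head for each time and each bin of the interpolant. With standard integration on finite deterministic tasks, $Q^*$ is a locally attracting fixed point for every function class that contains it and every full-support data distribution. After a simple change to integration alone, TD learning reaches a unique fixed point in $\lceil 2H\rceil$ target updates, where $H$ bounds the values. This holds for **every function class, dataset and initialization**. On deterministic tasks with sufficient coverage, the fixed point is accurate without Bellman completeness, and even without realizability. For real-valued costs it suffices that the level sets of $Q^*$ are linear in the features, and the sample complexity is then $e^{\Theta(H)}$. For sparse rewards the fixed point is exactly $Q^*$, under an approximation error that need not shrink with the horizon. Monolithic critics can diverge under the same assumptions.

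## 1 Introduction

A flow-matching critic computes a Q-value by integrating a learned velocity field from a noise sample [2]. Agrawalla, Nauman and Kumar [1] found that these critics remain stable in regimes where monolithic critics, which predict the value in one pass, degrade. They attribute this to *test-time recovery*, in which later integration steps repair earlier errors, and to *plasticity*, in which frozen features continue to fit later targets. Their theory derives recovery from an assumed contraction condition, and studies plasticity in a linear model with externally given targets. Neither result treats the loop in which a critic generates its own targets. Does flow matching change whether that loop converges?

One might expect integration with dense supervision to be enough. We show that it is not. Once fitted, the linear flow model of [1] coincides with a monolithic critic and diverges with it.

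***What, then, can flow matching change?*** Bootstrapping, function approximation and off-policy data form the "deadly triad" because they create feedback. Fitting a target at one state changes, through generalization, the value from which that target was computed. In flow matching, the interpolant reveals the target to the network during training. A network that is local in the interpolant therefore generalizes, at late times, only among states with similar targets. In a goal-reaching task, every target is computed from a strictly better value. Information can then flow away from the goal without flowing back.

**We prove four results.**

1. With standard integration, TD learning started near $Q^*$ reaches $Q^*$ exactly, for any class containing $Q^*$ (Theorem 5.1).
2. With an *ordered* readout and the same training loss, TD learning converges from every initialization. No assumption is made on the function class, the fitting algorithm, the data distribution or the randomness of transitions (Theorem 5.2). This is our main result.
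3. Training produces test-time recovery when the level sets of the target are linear in the features. The fixed point is then accurate even if the features cannot represent $Q^*$ (Theorems 6.3–6.5).
4. On sparse-reward tasks, approximation errors below a horizon-free threshold do not accumulate at all (Theorem 7.1).

## 2 Related Work

**Flow-matching critics.** We analyze the expected-value loss of floq [2]. The stale initial steps in our ordered readout come from an experiment in [1]. Recent theory for distributional flow critics concerns the construction of targets and couplings [3, 4]. Pan et al. [5] study supervised iteration with static targets. To our knowledge, no earlier work proves that flow matching stabilizes bootstrapping with a restricted function class.

**Stability of off-policy TD learning.** TD methods can diverge even when the class contains the true value function [6, 7]. Standard analyses therefore assume Bellman completeness, meaning that the class is closed under backups. The alternatives have other requirements. Averagers must be non-expansive [8]. Occupancy weighting needs density ratios [9], and the tournament of [10] enumerates the class. Residual minimization [6] needs no completeness on deterministic tasks, but gives up regression onto bootstrapped targets.

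The closest ideas are Grow-Support [11] and fixed-horizon TD [12]. Grow-Support expands a solved set from the goal and verifies it with rollouts. Fixed-horizon TD removes feedback by learning a different value function for each horizon, so its class must approximate all of them. Our critic uses offline one-step targets, and our representation assumptions concern a single function. Settling values in increasing order, in buckets narrower than the smallest cost, is classical [13, 14]. Our observation is that the flow-matching loss creates such buckets.

**Related work beyond flow critics.** Regression within slices of the response goes back to Li [15]. Kereta, Klock and Naumova [16] showed that least squares on such slices estimates the normals of flat level sets; see also [17]. Lemma B.1 is a result of this kind. We add uniformity over adaptively perturbed labels, and show that integration locates the slice of a test point. Our lower bound adapts the error amplification idea of Wang, Foster and Kakade [18] to noiseless data.

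## 3 Preliminaries and Setup

We minimize costs, write $x=(s,a)\in\mathcal X$, and assume finitely many actions. A critic is a function $Q:\mathcal X\to[0,H]$, where $H\ge1$. Whenever the optimal value $Q^*$ appears, we assume that it lies in this range. The dataset consists of $n$ transitions $(x_i,c_i,s_i')$. A terminal transition has target $y_i=c_i\in[0,H]$. A nonterminal one has target

$$y_i(Q)=\min\Big\{H,\ c_i+\gamma\min_aQ(s_i',a)\Big\},\qquad 0<\gamma\le1.$$

**Goal-reaching tasks.** Throughout, nonterminal costs satisfy $c_i\ge1+(1-\gamma)H$. Equivalently,

$$c_i+\gamma V\ge V+1\qquad\text{for all }V\in[0,H].\tag{1}$$

For $\gamma=1$, this says that each step costs at least 1. Discounted sparse-reward tasks with values at most $H_0<1/(1-\gamma)$ satisfy (1) after rescaling by $1/(1-(1-\gamma)H_0)$.

**Flow-matching critics.** As in [2], the noise is $z_0\sim\mathrm{Unif}[0,\sigma]$, the interpolant is $z_t=(1-t)z_0+ty$, and the velocity is regressed onto $y-z_0$. We use times $t_k=k/K$. For $k\ge1$, call $\ell=z/t_k$ the *level* of $z$. During training,

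$$\ell=y+\tau_kU,\qquad \tau_k=\sigma(K-k)/k,\qquad U\sim\mathrm{Unif}[0,1].$$

The floq network receives the interpolant through a categorical encoding. We idealize this by hard bins with separate heads. Fix edges $0=b_0<\dots<b_J=H$ with widths $b_j-b_{j-1}\le1/2$. Let $B_j=[b_{j-1},b_j)$, except that the last bin extends to $+\infty$. The velocity is

$$v(z,t_k\mid x)=\frac{f_{kj}(x)-z}{1-t_k}\qquad\text{when }z/t_k\in B_j.$$

At $k=0$ there is a single head. Since $y-z_0=(y-z_t)/(1-t)$, the floq loss averaged over the noise is proportional to

$$\sum_{k,j}\frac1{(1-t_k)^2}\sum_i\omega_{kj}(y_i)\big(f_{kj}(x_i)-y_i\big)^2,\qquad\omega_{kj}(y)=\Pr(y+\tau_kU\in B_j),\tag{2}$$

with all weights equal to 1 at $k=0$. Each head thus solves a weighted regression, and **head $(k,j)$ receives only targets in $[b_{j-1}-\tau_k,\ b_j]$**.

A *fitting rule* is any fixed map from a head's positively weighted examples, with their weights, to a function. Training a neural network from a fixed initialization and seed is one example. *Least squares over $\mathcal F$* is a rule that returns a minimizer of the head's loss over a class $\mathcal F$.

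**Readouts.** During integration, predictions are clipped to $[0,H]$. For $k\ge1$, the Euler step $z_{k+1}=z_k+v/K$ reads

$$\ell_{k+1}=\ell_k+\eta_k\big(f_{kj}(x)-\ell_k\big),\qquad\eta_k=\frac K{(k+1)(K-k)},\qquad\ell_k\in B_j.\tag{3}$$

Note that $\tau_{k+1}=(1-\eta_k)\tau_k$ and $\eta_{K-1}=1$.

- The **standard readout** averages $\ell_K$ over finitely many fixed noise samples in $(0,\sigma)$.
- The **ordered readout** fixes a step $1\le k_0<K$ and a function $h:\mathcal X\to[0,H]$. It starts at $\ell_{k_0}=h(x)$ and follows (3), but never returns to a lower bin: $\ell_{k+1}$ is replaced by $\max\{\ell_{k+1},b_{j-1}\}$. It outputs $\ell_K$.

Running the first $k_0$ steps from $z_0=0$ with a stale snapshot of the network yields such an $h$. A snapshot whose heads are zero yields $h=0$.

One *target update* computes $y_i(Q)$, fits all heads, and reads out a new critic. We denote it by $\mathcal T_{\rm std}Q$ or $\mathcal T_{\rm ord}Q$.

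***Our goal*** is to determine when these iterations converge, and to what.

## 4 Is Integration Alone Enough to Stabilize TD Learning?

In the linear model of [1], the interpolant enters the velocity additively through a scalar gain. It is shown there that the gains can move the prediction while the other weights are frozen. Once those weights are fitted, however, the gains cancel. All proofs are in the appendices.

> **Proposition 4.1 (Additive flows are monolithic).** Let $\mathcal F$ be a linear space that contains the constants and has a nonsingular Gram matrix on the data. Let $v(z,t_k\mid x)=f_k(x)+\beta_kz$, where the gains $\beta_k$ are arbitrary and $f_k\in\mathcal F$ minimizes the floq loss. Then the noise-averaged Euler output is the ordinary least-squares fit of the targets.

This model therefore inherits every failure of monolithic fitted Q-iteration, including the following one.

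**Example 4.2.** There is one action, $\gamma=1$, and $H\ge14$ is an integer. States are pairs $(u,w)$, where $w\in\{\pm1,\pm\frac14\}$ and $u$ ranges over either $\{0,\dots,H-1\}$ or $[0,H]$. States with $u\le1$ terminate with cost $u$. The others pay 1 and move to $(u-1,\operatorname{sign}w)$. The data distribution is uniform and $\mathcal F=\operatorname{span}\{1,u,w\}$, so $Q^*=u\in\mathcal F$.

Since $\mathbb E|w|/\mathbb Ew^2=20/17$, a monolithic update without clipping maps

$$u+\theta w\ \longmapsto\ u+\tfrac{20}{17}\Pr(u>1)\,\theta w.$$

The factor exceeds 1, so every nonzero $\theta$ grows exponentially. Clipping does not restore local stability: in the integer version it is inactive while $|\theta|\le1$.

> **Takeaway.** Integration and dense supervision do not by themselves stabilize TD learning.

## 5 Flow Matching Puts Bellman Backups in Order

### 5.1 Local Convergence with the Standard Readout

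We first consider finite tasks with a realizable class and arbitrary off-policy weights, the setting of the classical counterexamples.

> **Theorem 5.1 (Exact local convergence).** Let the task be finite and deterministic, and let every $x$ appear in the data, with arbitrary multiplicities. Fit the heads by least squares over any class $\mathcal F\ni Q^*$, and let $K\ge8\sigma+1$. Then $Q^*$ is a fixed point of $\mathcal T_{\rm std}$, and there is $r_0>0$ such that
> $$\|Q-Q^*\|_\infty\le r_0\quad\Longrightarrow\quad\mathcal T_{\rm std}^{\,\lfloor4H\rfloor+1}Q=Q^*.$$

In Example 4.2, the same class and data thus make $Q^*$ unstable for a monolithic critic and attracting for a flow critic.

The radius $r_0$ may be small, and the statement cannot be made global. Early heads see all targets, so wrong targets can steer every trajectory away from the informative bins. Appendix A.3 gives a spurious fixed point of this kind. The ordered readout closes this remaining feedback path.

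### 5.2 Global Convergence with the Ordered Readout

Write $Q\wedge L=\min\{Q,L\}$.

> **Theorem 5.2 (Unconditional convergence).** Consider any dataset satisfying (1), any fitting rules, and any $\sigma,K,k_0,h$. For all critics $Q,Q'$ and all $L\ge0$,
> $$Q\wedge L=Q'\wedge L\quad\Longrightarrow\quad(\mathcal T_{\rm ord}Q)\wedge(L+\tfrac12)=(\mathcal T_{\rm ord}Q')\wedge(L+\tfrac12).$$
> Consequently $\mathcal T_{\rm ord}$ has a unique fixed point $\widehat Q$, and $\mathcal T_{\rm ord}^{\,\lceil2H\rceil}Q=\widehat Q$ for every $Q$.

**Interpreting the theorem.** The fitting rules may be discontinuous and may amplify errors by any amount. Convergence follows because the training set of a head is determined by lower heads alone. After $N$ updates, every head below level $N/2$ has its final training set. Fitting later targets therefore cannot overwrite what has been settled.

The theorem also simplifies the study of accuracy. Since $\widehat Q$ does not depend on the initialization, we may compute it by starting at $Q^*$. The intermediate iterates of an actual run never have to be fitted well, which is why Bellman completeness is not needed below.

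> **Takeaway.** With an ordered readout, flow-matching TD learning on a goal-reaching task can neither diverge nor oscillate.

## 6 Flow Matching Recovers Values That Its Features Cannot Represent

In this section the heads are fitted by least squares over the span $\mathcal F$ of finitely many bounded, frozen features. The inputs $x_i$ are drawn independently from a distribution $\mu$. Let $q:\mathcal X\to[0,H]$ be the function to be learned.

> **Assumption 6.1 (Flat level sets).** There is $\alpha>0$ such that, for every $\ell\in[0,H]$, some $F_\ell\in\mathcal F$ satisfies $F_\ell(x)=\kappa_\ell(x)\,(q(x)-\ell)$ with $\alpha\le\kappa_\ell(x)\le1$.

This is weaker than realizability, which gives $\alpha=1$ when $\mathcal F$ contains the constants. It also covers unknown increasing bi-Lipschitz transformations of functions in $\mathcal F$, and ratios $f_1/f_2$ with $\alpha\le f_2\le1$.

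Let $\mu_\ell$ be the law of $x$ given $q(x)=\ell$. The next assumption asks that the data cover each level set and vary smoothly across levels. It does not involve the transitions or any policy.

> **Assumption 6.2 (Coverage).** Under $\mu$, the value $q(x)$ has a density on $[0,H]$ that varies by a factor of at most $\Lambda\ge2$. For each $\ell$ we can write $\mathcal F=\mathcal G_\ell\oplus\mathbb RF_\ell$ with $1\in\mathcal G_\ell$ so that, for $g\in\mathcal G_\ell$ and $|\ell'-\ell|\le1$,
> $$\|g\|_\infty\le\Lambda\|g\|_{L^2(\mu_{\ell'})},\qquad|\mathbb E_{\mu_{\ell'}}g-\mathbb E_{\mu_\ell}g|\le\Lambda|\ell'-\ell|\,\|g\|_\infty.$$

### 6.1 Training Produces Test-Time Recovery

We say that the bins *follow* a positive function $\Delta$ if $b_j-b_{j-1}$ is within a factor 2 of $\Delta(\ell)$ for all $\ell\in[b_{j-1},b_j]$. For the functions below, such bins are obtained by cutting $\int_0^Hd\ell/\Delta(\ell)$ into equal pieces of size close to 1. Put $\Delta_0=\min\Delta$, and let $\delta\in(0,\frac12]$.

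> **Theorem 6.3 (Recovery from training).** Under Assumptions 6.1 and 6.2, there are $\rho\le1/8$ and $C\ge1/\rho$, depending only on $\alpha$ and $\Lambda$, with the following property. For fixed $\alpha$, $C$ is polynomial in $\Lambda$.
>
> Let the bins follow a $\rho$-Lipschitz function $\Delta\le\rho$. Suppose that $k_0\ge K/2$, $\tau_{k_0}\le\rho\Delta_0$, and $n\ge C\frac H{\Delta_0}\log\frac H{\Delta_0\delta}$. With probability at least $1-\delta$, simultaneously for all labels $y_i\in[0,H]$ with $|y_i-q(x_i)|\le\rho\Delta(q(x_i))$, the fitted critic satisfies
> $$|Q(x)-q(x)|\le C\Delta(q(x))+CH(K-k_0)^{-\alpha/4}\qquad\text{for every }x.$$
> This holds for the standard readout, whatever the heads before step $k_0$ predict. It also holds for the ordered readout if $h\le q$.

**Interpreting the theorem.** The proof shows that a late head predicts approximately $\ell+\beta F_\ell(x)$, for some $\beta\in[\frac12,\frac2\alpha]$. Integration is therefore a damped Newton-type iteration that solves $F_\ell(x)=0$ for $\ell$. Up to the bin resolution, the late velocity is $\lambda(q(x)-z)/(1-t)$ with $\lambda\ge\alpha/2$. This is the contraction toward the target that [1] assumes, obtained here from training.

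As an example, let $u$ be the distance to a goal and let $w\in\{\frac12,1\}$ be a speed. Suppose that $w$ and the travel time $q=u/w\in[0,H]$ are independent and uniform, and take the features $(1,u,w)$. Every head explains only a fraction $(\mathbb Ew)^2/\mathbb Ew^2=0.9$ of the variance of its targets. The best monolithic linear critic has mean squared error $H^2/120$. The flow critic is nevertheless uniformly consistent, since $F_\ell=u-\ell w$.

### 6.2 Accuracy of the TD Fixed Point

> **Theorem 6.4 (Learning $Q^*$ without realizability).** Let the task be deterministic, and let $q=Q^*$ satisfy Assumptions 6.1 and 6.2. Put $B=\log(2C/\rho)$, let $0<\varepsilon\le1/B$, and define
> $$\mathcal N=\big\{Q:\ |Q(x)-Q^*(x)|\le\varepsilon e^{-B(H-Q^*(x))}\text{ for all }x\big\}.$$
> Take $h=0$. There are bins, $K$ and $k_0$, depending only on $\alpha,\Lambda,H,\sigma,\varepsilon$, such that if $n\ge C_2^H\varepsilon^{-1}\log\frac1{\varepsilon\delta}$, then with probability at least $1-\delta$:
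>
> 1. Both $\mathcal T_{\rm std}$ and $\mathcal T_{\rm ord}$ map $\mathcal N$ into itself.
> 2. From every initialization, $\lceil2H\rceil$ ordered updates give $\|\widehat Q-Q^*\|_\infty\le\varepsilon$.
>
> For fixed $\alpha$, the constant $C_2$ is polynomial in $\Lambda$.

The continuous version of Example 4.2 satisfies these assumptions, so a monolithic critic can diverge here even with infinite data. In Theorem 6.4 the numbers of samples, bins and steps are exponential in $H$. For the number of samples this cannot be avoided.

> **Theorem 6.5 (Lower bound).** There is an absolute constant $\theta>0$ such that the following holds for every even $H\ge4$. There are two deterministic tasks, with the same three features and the same $\mu$, that satisfy Assumptions 6.1 and 6.2 with $\alpha=3/5$ and $\Lambda=3$. Any method that estimates $Q^*$ with uniform error below $\theta$, with probability at least $2/3$ on each task, needs $n\ge2^{H/4-3}$.

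> **Takeaway.** Frozen features only need to describe the level sets of the value function. Integration finds the level.

## 7 Application: Exact Values on Sparse-Reward Tasks at Any Horizon

When every step costs 1, values count steps and the exponential cost disappears. The last head sees a single target value and returns it exactly, which erases the errors of earlier heads before they are bootstrapped.

Let $\gamma=1$ and let $H$ be an integer. Nonterminal costs are 1, and terminal costs are 0 or 1. Fix $q:\mathcal X\to\{0,\dots,D\}$ with $D<H$. The main case is $q=Q^*$. Group the data as $\mathcal D_m=\{i:y_i(q)=m\}$. For an interval of integers $I\subseteq\{0,\dots,D\}$, let $\|\cdot\|_I$ be the root mean square over the samples in $\bigcup_{m\in I}\mathcal D_m$.

> **Theorem 7.1 (Errors do not accumulate).** Fit the heads by least squares over a possibly nonlinear class $\mathcal F$ that contains the constants. Assume the following.
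>
> **(a) Approximation.** Some $f^*\in\mathcal F$ has $\|f^*-q\|_\infty\le\varepsilon$ and $\|f^*-m\|_{\{m\}}\le\varepsilon$ for all $m\le D$.
>
> **(b) Coverage.** The groups $\mathcal D_0,\dots,\mathcal D_D$ are nonempty, with sizes within a factor 2 of each other. For some $\Lambda\ge1$ and all $g\in\mathcal F-\mathcal F$,
> $$|g(x)|\le\Lambda\big(1+\operatorname{dist}(q(x),I)\big)\|g\|_I\qquad\text{whenever }|I|\ge2\text{ or }I=\{q(x)\}.$$
>
> Place the interior bin edges at the odd multiples of $1/4$. Take $\sigma\ge2$, $K\ge1024H^2+2\sigma$, $k_0=1$ and $h=q\wedge1$. If $\Lambda\varepsilon\le1/500$, then $2H$ ordered updates from any initialization return exactly $q$.

Only the first Euler step is stale, and computing $h$ only requires recognizing the goal.

**Deterministic tasks.** For $q=Q^*$, the second part of (a) follows from the first. The critic then finds $Q^*$ exactly, with a tolerance that does not depend on $H$. The integer version of Example 4.2 satisfies (b) with $\Lambda=O(1)$ and four samples per level. This remains true, with eight samples per level, if states carry an extra sign $e$ that is uniform in the data and the feature $u$ is corrupted to $u+\varepsilon e$.

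**Tasks with slips.** Suppose that each action is replaced by another with probability at most $p<1/2$. Let $q$ be the optimal value of the slip-free task and $d(s)=\min_aq(s,a)$, and suppose that one step changes $d$ by at most 1. If at most a fraction $p'$ of each group slipped, then (a) holds with $\varepsilon=\|f^*-q\|_\infty+2\sqrt{p'}$. Under the greedy policy for $q$, the distance $d$ drops by at least $1-2p$ per step in expectation. No policy needs fewer than $d$ steps, so the learned policy is within a factor $1/(1-2p)$ of optimal.

> **Takeaway.** On sparse-reward tasks, approximation error below a fixed threshold has no effect on the learned values, however long the horizon.

## 8 Discussion and Future Work

We have identified a benefit of flow matching that is specific to bootstrapping. Because the interpolant depends on the target, the loss orders the regression problems along the direction in which values are propagated. This changes the stability of TD learning and weakens what is required of the features.

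**Limitations.** Our heads share no trainable weights and are refitted at each target update. Practical floq networks use a soft encoding, a shared trunk, few integration steps and incremental updates. We have not measured how much of their observed gain comes from this mechanism. Global convergence needs the ordered readout. On general stochastic tasks we prove convergence but not accuracy, and the limit can be biased.

**Future work.** The analysis suggests two experiments: narrowing the encoding of the interpolant, and integrating from the optimistic end of the noise interval. The main theoretical question left open is how much weight sharing across levels the ordering can tolerate.

# Appendices

## A Proofs for Stability and Convergence (Sections 4 and 5)

### A.1 Proof of Proposition 4.1

Let $\Pi y$ be the least-squares fit, $\bar z=\sigma/2$, and $m_k=t_k\Pi y+(1-t_k)\bar z$. For fixed $\beta_k$, the function $f_k$ is the regression of $y-z_0-\beta_kz_{t_k}$ on $\mathcal F$. Averaging over $z_0$ gives $f_k=\Pi y-\bar z-\beta_km_k$.

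The mean Euler iterate satisfies $\bar z_{k+1}=\bar z_k+(f_k+\beta_k\bar z_k)/K$, with $\bar z_0=m_0$. If $\bar z_k=m_k$, the increment is $(\Pi y-\bar z)/K=m_{k+1}-m_k$. Hence $\bar z_K=m_K=\Pi y$. ∎

### A.2 Proof of Theorem 5.1

Let $\|Q-Q^*\|_\infty\le r$ and $\delta_i=y_i(Q)-Q^*(x_i)$, so that $|\delta_i|\le r$. Choose $\theta>0$ such that every noise sample has $U=z_0/\sigma\in[2\theta,1-2\theta]$. Put

$$\omega_0=\min\Big\{\theta,\ \min_j(b_j-b_{j-1})/\tau_1\Big\},\qquad A=1+\sqrt{n/\omega_0}.$$

Call $r$ *small* if $(A+1)r\le\theta\tau_{K-1}$, $r\le1/16$, and $r$ is less than every positive difference between values of $Q^*$. Assume that $r$ is small.

**Step 1: a trajectory only queries heads that were trained on its input.** Fix $x$, a sample $i$ with $x_i=x$, and a noise sample. By (3), $\ell_k=p_k+\tau_kU$, where $p_k$ is a convex combination of the predictions made before step $k$. We show by induction that every head $f$ queried along the trajectory satisfies

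$$|f(x)-Q^*(x)|\le A\max\{|\delta_{i'}|:\ i'\text{ has positive weight for }f\}.\tag{4}$$

Suppose that (4) holds before step $k\ge1$. Then $|p_k-y_i|\le(A+1)r\le\theta\tau_k$, so

$$[\ell_k-\theta\tau_k,\ \ell_k+\theta\tau_k]\subseteq[y_i,\ y_i+\tau_k].$$

Sample $i$ therefore has weight at least $\omega_0$ in the bin containing $\ell_k$. At $k=0$ it has weight 1. Comparing the loss of $f$ with that of $Q^*\in\mathcal F$ gives $\omega_0(f(x)-y_i)^2\le n\max\delta_{i'}^2$. This proves (4), and clipping preserves it.

The output is the last prediction. Hence $\|\mathcal T_{\rm std}Q-Q^*\|_\infty\le Ar$, and $Q^*$ is a fixed point.

**Step 2: the exact region grows.** Suppose also that $Q=Q^*$ on $\{Q^*<L\}$. We claim that $\delta_{i'}=0$ whenever $Q^*(x_{i'})<L+1$. This is immediate for terminal samples. For the others, (1) shows that the optimal actions at the next state have value below $L$, so $Q$ is exact on them. They remain the minimizers of $Q$ because $r$ is small.

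By Step 1, $\ell_{K-1}\le y_i+\tau_{K-1}\le Q^*(x)+r+\frac18$. Every sample seen by the last head therefore satisfies

$$Q^*(x_{i'})\le y_{i'}+r\le\ell_{K-1}+\tfrac12+r\le Q^*(x)+\tfrac34.$$

By (4), $\mathcal T_{\rm std}Q=Q^*$ on $\{Q^*<L+\frac14\}$.

Let $N=\lfloor4H\rfloor+1$, and choose $r_0$ so that $A^Nr_0$ is small. Applying both steps $N$ times, starting from $L=0$, gives exactness on $\{Q^*<N/4\}=\mathcal X$. ∎

### A.3 The Standard Readout Can Have Spurious Fixed Points

Take the integer version of Example 4.2 with $K\ge8\sigma+1$. Repeat each nonterminal sample $R$ times, and let $Q\equiv H$. All nonterminal targets equal $H$. They have weight 1 in the first head and in every head of the top bin. Their features span $\mathbb R^3$, so these heads tend uniformly to $H$ as $R\to\infty$.

For large $R$, every trajectory thus stays in the top bin. The last head of that bin sees only the target $H$ and returns it. Hence $\mathcal T_{\rm std}Q=Q$.

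### A.4 Proof of Theorem 5.2

Suppose that $Q\wedge L=Q'\wedge L$.

**Targets.** Let $V$ and $V'$ be the minima of $Q$ and $Q'$ at a next state. Either $V=V'$, or both are at least $L$. In the second case, (1) shows that both targets are at least $L+1$ before clipping at $H$. Terminal targets do not depend on the critic. Hence

$$y_i(Q)\wedge(L+1)=y_i(Q')\wedge(L+1)\qquad\text{for all }i.$$

If $L+1>H$, all targets agree, and so do the updated critics. Otherwise let $b$ be the largest bin edge strictly below $L+1$. Since widths are at most $1/2$, we have $b\ge L+\frac12$.

**Heads.** A head whose bin lies in $[0,b)$ receives only targets that are at most $b$. It therefore receives the same inputs, targets and weights under $Q$ and $Q'$. Its fitting rule returns the same function in both cases.

**Trajectories.** Both trajectories start at $h(x)$. They use identical heads while they are below $b$, so they coincide up to and including the first time they reach $[b,\infty)$. Since $b$ is a bin edge, the ordered readout keeps both in $[b,\infty)$ from then on. Thus $(\mathcal T_{\rm ord}Q)\wedge b=(\mathcal T_{\rm ord}Q')\wedge b$, which proves the implication.

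Any two critics satisfy the hypothesis with $L=0$. After $\lceil2H\rceil$ updates they satisfy it with $L\ge H$, so they are equal. Hence $\mathcal T_{\rm ord}^{\lceil2H\rceil}$ is a constant map, with some value $\widehat Q$. It commutes with $\mathcal T_{\rm ord}$, so $\widehat Q$ is a fixed point, and every fixed point equals $\widehat Q$. ∎

## B Proofs for Flat Level Sets (Section 6)

Below, $C_1$ denotes constants that depend only on $\alpha$ and $\Lambda$ and are polynomial in $\Lambda$. They may change from line to line. They do not depend on $\rho$, which is chosen afterwards as a sufficiently small inverse polynomial in $\Lambda$.

### B.1 Late Heads Point Toward the Target

> **Lemma B.1.** In the setting of Theorem 6.3, the following holds with probability at least $1-\delta$. For all admissible labels, all $k\ge k_0$, all $\ell\in B_j\cap[0,H+\tau_k]$ and all $x$, the clipped prediction satisfies
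> $$f_{kj}(x)-\ell=\lambda\,(q(x)-\ell)+\xi\qquad\text{for some }\lambda\in[\alpha/4,\,3/\alpha]\text{ and }|\xi|\le C_1\Delta(q(x)).$$

*Proof.* Fix $I=[b_{j-1},b_j]$, of width $W\le2\rho$. Let $Z=\mu(q\in I)\ge W/(\Lambda H)$ and $\nu=\mu(\cdot\mid q\in I)$. Norms and inner products are those of $L^2(\nu)$. Put

$$m=\mathbb E_\nu q,\qquad\zeta=(q-m)/W,\qquad\varphi=F_m/W=\kappa_m\zeta.$$

Under $\nu$, the variable $\zeta$ is centered, is bounded by 1, and has density at most $\Lambda$. Hence $\|\zeta\|^2\ge1/(12\Lambda^2)$.

**Step 1: population regression.** Let $P$ be the orthogonal projection onto $\mathcal G_m$. For $g\in\mathcal G_m$, Assumption 6.2 gives $\|g\|_\infty\le\Lambda\|g\|$ and

$$|\langle\zeta,g\rangle|=\big|\mathbb E_\nu\big[\zeta\,(\mathbb E_{\mu_q}g-\mathbb E_{\mu_m}g)\big]\big|\le\Lambda^2W\|\zeta\|\|g\|.$$

So $\|P\zeta\|\le\frac\alpha4\|\zeta\|$ for small $\rho$. Since $\alpha\le\kappa_m\le1$, we also have $\|\varphi\|\le\|\zeta\|$ and $\langle\varphi,\zeta\rangle\ge\max\{\|\varphi\|^2,\alpha\|\zeta\|^2\}$. Therefore

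$$S:=\langle\varphi-P\varphi,\zeta\rangle=\langle\varphi,\zeta\rangle-\langle\varphi,P\zeta\rangle\ge\tfrac34\langle\varphi,\zeta\rangle,\qquad\|\varphi-P\varphi\|\ge\frac S{\|\zeta\|}\ge\frac{3\alpha}4\|\zeta\|.$$

In the regression of $\zeta$ on $\mathcal F$, the coefficient of $\varphi$ is $\beta=S/\|\varphi-P\varphi\|^2$. These bounds give

$$\frac34\le\frac S{\|\varphi\|^2}\le\beta\le\frac{\|\zeta\|}{\|\varphi-P\varphi\|}\le\frac4{3\alpha}.$$

Let $\psi=(g_1,\dots,g_{d-1},\varphi)$, where the $g_p$ form an orthonormal basis of $\mathcal G_m$. Then $\sum_pg_p(x)^2\le\Lambda^2$ for every $x$, and so $d\le\Lambda^2+1$. Put $M=\mathbb E_\nu\psi\psi^\top$ and $r=\mathbb E_\nu\psi\zeta$. The lower bound on $\|\varphi-P\varphi\|$ shows that $M^{-1}$ has operator norm at most $C_1$.

**Step 2: samples and perturbed labels.** Let $E$ be the set of inputs whose value is within $8\rho W$ of an endpoint of $I$. Then $\mu(E)\le32\Lambda\rho Z$.

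Suppose that $q(x_i)$ is at distance $s>8\rho W$ from the nearest endpoint. Then $\Delta(q(x_i))\le2W+\rho s$, and for every $U\in[0,1]$,

$$|y_i+\tau_kU-q(x_i)|\le4\rho W+\rho^2s<s.$$

So $\omega_{kj}(y_i)=\mathbf 1\{q(x_i)\in I\}$ whenever $x_i\notin E$. On $E\cup\{q\in I\}$ we have $|\zeta|\le2$, $|\psi|\le C_1$ and $|y_i-q(x_i)|\le3\rho W$.

Now consider the functions $\mathbf 1_E/Z$ and $\mathbf 1\{q\in I\}/Z$, together with the entries of $\mathbf 1\{q\in I\}\psi\psi^\top/Z$ and $\mathbf 1\{q\in I\}\psi\zeta/Z$. None of them depends on the labels. Each has size and variance at most $C_1/Z$. There are at most $2H/\Delta_0$ bins. By Bernstein's inequality and a union bound, all their empirical means are within $\rho$ of their expectations with probability at least $1-\delta$, provided $C$ is large enough.

On this event, for all admissible labels and all $k\ge k_0$, the quantities

$$\widehat M=\frac1{nZ}\sum_i\omega_{kj}(y_i)\,\psi(x_i)\psi(x_i)^\top,\qquad\widehat r=\frac1{nZ}\sum_i\omega_{kj}(y_i)\,\psi(x_i)\frac{y_i-m}W$$

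are within $C_1\rho$ of $M$ and $r$. For small $\rho$, the matrix $\widehat M$ is invertible and $|\widehat M^{-1}\widehat r-M^{-1}r|\le1/4$. Before clipping, the head is therefore

$$f_{kj}(x)=m+\widehat\beta\,\kappa_m(x)\,(q(x)-m)+W\widehat g(x),\qquad\widehat\beta\in[\tfrac12,\tfrac2\alpha],\quad\|\widehat g\|_\infty\le C_1.$$

**Step 3: recentering.** We have $|\ell-m|\le2W$. Hence $f_{kj}(x)-\ell=\lambda_0(q(x)-\ell)+\xi_0$, with $\lambda_0\in[\alpha/2,2/\alpha]$ and $|\xi_0|\le C_1W$. Moreover,

$$W\le2\Delta(\ell\wedge H)\le2\Delta(q(x))+2\rho|\ell-q(x)|.$$

The part of $\xi_0$ due to the last term can be absorbed into $\lambda_0$, changing it by at most $2C_1\rho\le\alpha/4$. Finally, clipping multiplies $f_{kj}(x)-q(x)$ by a number in $[0,1]$. This moves $\lambda$ toward 1 and shrinks $\xi$. ∎

### B.2 Proof of Theorem 6.3

Fix $x$, and put $e_k=\ell_k-q(x)$ and $R=4C_1\Delta(q(x))/\alpha$. Both readouts keep $\ell_k\in[0,H+\tau_k]$. So $|e_{k_0}|\le2H$, and Lemma B.1 applies at every step $k\ge k_0$. An Euler step replaces $e_k$ by

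$$e'=(1-\eta_k\lambda)e_k+\eta_k\lambda\cdot(\xi/\lambda),\qquad|\xi/\lambda|\le R.$$

For $k\ge K/2$ we have $1/(K-k)\le\eta_k\le2/(K-k)$. While $K-k\ge6/\alpha$, the update is therefore a convex combination, and

$$\operatorname{dist}(e',[-R,R])\le\Big(1-\frac\alpha{4(K-k)}\Big)\operatorname{dist}(e_k,[-R,R]).$$

For the standard readout, $e_{k+1}=e'$. For the ordered readout, $e_{k+1}\in[e',\max\{e_k,e'\}]$. Since $e_{k_0}\le0$ in that case, induction gives $e_{k+1}\in[e',R]$. So the displayed bound holds for $e_{k+1}$ under both readouts.

The product of the contraction factors is $O_\alpha((K-k_0)^{-\alpha/4})$. Fewer than $6/\alpha$ steps remain, and each satisfies $|e_{k+1}|\le(3/\alpha)|e_k|+R$. They cost a factor that depends only on $\alpha$. This bounds every trajectory, and hence also their average. ∎

### B.3 Proof of Theorem 6.4

Let the bins follow $\Delta(\ell)=\frac\varepsilon{2C}e^{-B(H-\ell)}$. This function is at most $\rho$, and its Lipschitz constant is at most $1/(2C)\le\rho$. First choose $K-k_0\ge(H/\Delta_0)^{4/\alpha}$. Then take $K$ so large that $k_0\ge K/2$ and $\tau_{k_0}\le\rho\Delta_0$. For a suitable $C_2$, the sample size meets the requirement of Theorem 6.3. We work on the event of that theorem.

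Let $Q\in\mathcal N$, that is, $|Q-Q^*|\le2C\Delta(Q^*)$. Both maps $\ell\mapsto\ell\pm2C\Delta(\ell)$ are nondecreasing. Minimizing over actions therefore gives $|V-V^*|\le2C\Delta(V^*)$ at every state. For a nonterminal sample, (1) gives $V^*(s_i')\le Q^*(x_i)-1$. Hence

$$|y_i(Q)-Q^*(x_i)|\le2Ce^{-B}\Delta(Q^*(x_i))=\rho\Delta(Q^*(x_i)).$$

Terminal targets are exact, so the labels are admissible. By Theorem 6.3, either readout has error at most $C\Delta(Q^*)+C\Delta_0\le2C\Delta(Q^*)$. This proves part 1.

By Theorem 5.2, every initialization leads to $\widehat Q=\mathcal T_{\rm ord}^{\lceil2H\rceil}Q^*$, which lies in $\mathcal N$ by part 1. ∎

### B.4 Proof of Theorem 6.5

**Two value functions.** Write $H=2M+2$, and take one action and $\gamma=1$. The states are $(u,w)\in[0,H]\times[-2,2]$, the features are $(1,u,w)$, and $\mu$ is uniform on $[0,H]\times\{\pm1\}$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and has $\chi(0)=1$. Choose $\theta\in(0,\frac18]$ with $\theta\|\chi'\|_\infty\le\frac18$ and $\theta\|\chi''\|_\infty\le\frac18$. Put $T_p=\theta2^{p-M}$ and

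$$T(\ell)=T_0\,\chi\big(2^{M/2}(\ell-1)\big)+\sum_{p=1}^MT_p\,\chi(\ell-2p-1).$$

Then $|T'|,|T''|\le1/8$ and $T(0)=T(H)=0$. Let $q_0(u,w)=u$, and let $q_1(u,w)$ be the unique $\ell\in[0,H]$ with $\ell-T(\ell)w=u$. Taking $\ell=2M+1$ and $w=2$ shows that $\|q_0-q_1\|_\infty\ge2\theta$.

**Common transitions.** Suppose that $|w|=1$ and $\ell=q_1(u,w)\in(2p,2p+2]$ for some $p\ge1$. The state moves to

$$w'=wT(\ell)/T_{p-1}\in[-2,2],\qquad u'=2p-1-T_{p-1}w',$$

at cost $u-u'=\ell-(2p-1)\ge1$. Since $q_1(u',w')=2p-1$, both $q_0$ and $q_1$ satisfy the Bellman equation at this state. Every other state is terminal, with cost $q_0$ in the first task and $q_1$ in the second. The two tasks thus have $Q^*=q_0$ and $Q^*=q_1$.

**The assumptions hold.** For $q_1$, take $F_\ell=\frac45(u-\ell+T(\ell)w)$. The mean value theorem gives $\kappa_\ell\in[\frac35,1]$. Under $\mu$, the value $q_1$ is uniform on $[0,H]$, and $\Pr(w=\pm1\mid q_1=\ell)=(1\mp T'(\ell))/2$. Assumption 6.2 follows with $\mathcal G_\ell=\operatorname{span}\{1,w\}$ and $\Lambda=3$. The same argument with $T=0$ covers $q_0$.

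**Indistinguishability.** Use the same inputs in both tasks. A sample differs between them only if $|q_1-1|<2^{-M/2}$, which has probability at most $2^{-M/2}$. If $n<2^{H/4-3}$, the two datasets coincide with probability at least $3/4$. No single output has error below $\theta$ on both tasks. The two success probabilities therefore sum to at most $5/4<4/3$. ∎

## C Proof for Sparse Rewards (Section 7)

By Theorem 5.2, it suffices to show that $\mathcal T_{\rm ord}q=q$. Fit the heads to the targets $y_i(q)$, fix $x$, and put $e_k=\ell_k-q(x)$. Each bin contains a multiple of $1/2$ in $[0,H]$, which we call its center.

**Step 1: accuracy of the heads.** Consider a head at step $k$ whose bin has center $m\le D$. We treat two cases.

(i) Suppose that $\tau_k\ge2$ and $m\ge1$. Let $I$ be the set of nonnegative integers in $[m+\frac14-\tau_k,\ m]$. Then $|I|\ge2$, and the groups in $I$ have weights between $1/(4\tau_k)$ and $1/(2\tau_k)$. At most one other group has positive weight, and that weight is at most $1/(2\tau_k)$.

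(ii) Suppose that $m=q(x)$ and that (i) does not apply. Let $I=\{m\}$. At most two other groups have positive weight, each at most twice the weight of group $m$.

In both cases, the samples of $I$ make up at least a fifth of the head's samples, and each carries at least half the largest weight. Hence $\|g\|_I^2\le10\|g\|_\omega^2$, where $\|\cdot\|_\omega$ is the head's weighted root mean square.

By (a), $\|f^*-y\|_\omega\le\varepsilon$. The least-squares head $f$ then satisfies $\|f-f^*\|_\omega\le2\varepsilon$, and so $\|f-f^*\|_I\le7\varepsilon$. If $\ell_k$ lies in this bin, then $\operatorname{dist}(q(x),I)\le|e_k|+1$. By (b),

$$|f(x)-q(x)|\le15\Lambda\varepsilon\,(1+|e_k|)\le\tfrac1{32}(1+|e_k|).\tag{5}$$

Clipping preserves (5). An Euler step replaces $e_k$ by $e'=(1-\eta_k)e_k+\eta_k(f(x)-q(x))$.

**Step 2: reaching the correct bin.** If $q(x)=0$, then $e_1=0$ and we go directly to Step 3. Otherwise the trajectory starts at level 1 and uses only bins with center at least 1. For $1\le k\le K/2$, we have $\tau_k\ge2$ and $1/(k+1)\le\eta_k\le3/4$.

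We claim that $e_k\le1/8$ throughout this phase, so that case (i) applies. If $-1\le e_k\le1/8$, then (5) gives $e'\le1/8$. If $e_k<-1$, then

$$e'\le-(1-\eta_k)|e_k|+\eta_k|e_k|/16\le0.$$

The lower edge of the current bin is at most $q(x)$. The ordered readout can therefore only move the Euler iterate toward $q(x)$, without passing it. This proves the claim and gives $|e_{k+1}|\le|e'|$.

By (5),

$$|e_{k+1}|-\tfrac1{16}\le(1-\eta_k/2)\big(|e_k|-\tfrac1{16}\big).$$

Since $\sum_{1\le k\le K/2}\eta_k\ge\log(K/4)$, the phase ends with $|e_k|\le\frac1{16}+H\sqrt{4/K}\le\frac18$.

**Step 3: exactness.** Once $|e_k|\le1/8$, the trajectory is in the bin with center $q(x)$. One of the two cases applies, and (5) keeps $|e_k|\le1/8$ at all later steps.

At the last step $\tau_{K-1}\le1/2$, so the head sees only the group $\mathcal D_{q(x)}$, whose targets all equal $q(x)$. Since $\mathcal F$ contains the constants, the head fits them with zero error. Applying (b) to the difference between the head and this constant gives $f(x)=q(x)$. Finally $\eta_{K-1}=1$, so $\ell_K=q(x)$. ∎
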